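# How Small Can the Subsamples Be? Sharp Thresholds for Subbagging Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subbagging variable selection retains two statistics from each subsample: its estimator and its Hessian. Existing theory requires the subsample size $k$ to grow faster than $\sqrt N$, where $N$ is the full sample size. This article determines how far that requirement can be relaxed by aggregating the same statistics differently. We study logistic and Poisson regression with a fixed number of bounded covariates of unknown distribution. We take $N^\delta\le k\le N^{1-\delta}$ for some $\delta>0$, with a total subsample size of order $N$. If the model may be misspecified, then $k/N^{1/2}\to\infty$ is necessary and sufficient for some aggregation rule to attain the usual normal limit uniformly. For Poisson regression with a correct mean, the necessary and sufficient condition is $k/N^{1/4}\to\infty$. If the likelihood is correct, there is no polynomial threshold: the bias can be removed to every fixed order, and $k=N^\delta$ gives $\sqrt N$-consistency and the oracle properties. The lower bounds hold for all measurable rules and also limit the size of the coefficients that can be selected.

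*Keywords:* Bias Correction, Least-Squares Approximation, Minimax Lower Bound, Model Misspecification, Subsample Aggregation.

## 1 Introduction

When a dataset does not fit in memory, one can fit a model to many random subsamples and combine the results. This is known as subbagging (Bühlmann and Yu, 2002). The subsample size determines the memory needed for each fit, so it is natural to ask how small it can be.

Li, Liang and Zou (2025), hereafter LLZ, developed a subbagging method for variable selection. They draw $m$ subsamples of size $k$ and replace each subsample loss by its least-squares approximation (Wang and Leng, 2007). Only the minimizer and the Hessian of each subsample loss are retained. Their theory requires $k/\sqrt N\to\infty$, because averaging does not reduce the $O(1/k)$ bias of the subsample estimators. The same condition appears in the one-round distributed method of Zhu, Li and Wang (2021).

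The known ways of weakening this condition extract more information from the data. Zhang, Duchi and Wainwright (2013) refit the model on a smaller part of each block. Zou et al. (2021) estimate the bias within each subsample, using third derivatives and cross-moments of derivatives. Wu, Zhu and Wang (2023) reach $k/N^{1/4}\to\infty$ by jackknifing each subsample. Zhu, Li and Wang (2021) reach the same condition with a second pass through the data, and smaller sizes with further passes. Yin (2022) combines local estimators with local gradients.

The known negative results address different questions. Shamir, Srebro and Zhang (2014) and Tepavčević, Jakovetić and Savić (2026) show that averaging can fail, which leaves other rules open. Liu and Ihler (2014) bound a second-order information loss for combinations of local maximum likelihood estimators. Salehkaleybar, Sharifnassab and Golestani (2021) constrain the number of transmitted bits. To our knowledge, the limits of aggregating estimators together with their Hessians have not been determined.

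In this article, we show that these limits depend on how much of the model is true. Suppose that the covariates are bounded and of fixed dimension, that $N^\delta\le k\le N^{1-\delta}$, and that $km/N\to\alpha\in(0,\infty)$. The table states when some function of the retained statistics attains the usual $\sqrt N$ normal limit, uniformly over the corresponding class in Appendix A.

| Assumption on the model | Loss | Necessary and sufficient condition |
|---|---|---|
| Possibly misspecified | logistic or Poisson | $k/N^{1/2}\to\infty$ |
| Correct conditional mean | Poisson | $k/N^{1/4}\to\infty$ |
| Correct conditional distribution | logistic or Poisson | no further condition |

The first row shows that the condition of LLZ cannot be weakened uniformly at their level of generality. The last row shows that it can be replaced by an arbitrarily small power of $N$ in correctly specified logistic or Poisson regression.

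The rule behind the last row has two steps.

*Step 1:* Compute empirical joint cumulants of the estimators and Hessians across the subsamples.

*Step 2:* Subtract a fixed rational function of these cumulants from the average estimator, and apply an adaptive LASSO penalty.

Dependence between estimates and their estimated variances is a known source of bias in meta-analysis (Lin, 2018). Here, that dependence identifies every feature of the covariate distribution that enters the bias. For the lower bounds, we construct two distributions with different regression coefficients under which the retained statistics are asymptotically indistinguishable.

Section 2 introduces the aggregation rules. Section 3 presents the upper and lower bounds, and Section 4 concludes. The technical conditions, lemmas and proofs are given in the appendices.

## 2 Aggregating the Retained Statistics

Let $z_i=(y_i,x_i)$, $i=1,\dots,N$, be independent with common law $P$, where $x_i\in\mathbb R^p$ and $p$ is fixed. The loss is
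$$\mathcal L(\beta;z)=\psi(x^\top\beta)-y\,x^\top\beta,$$
with $\psi(\eta)=\log\{1+\exp(\eta)\}$ for logistic regression and $\psi(\eta)=\exp(\eta)$ for Poisson regression. Let $\beta_0=\beta_0(P)$ minimize $E\mathcal L(\beta;z)$, and put
$$V=E\nabla^2\mathcal L(\beta_0;z),\qquad \Sigma=\operatorname{Var}\nabla\mathcal L(\beta_0;z),\qquad \Omega=V^{-1}\Sigma V^{-1}.$$

Appendix A defines three classes $\mathcal P_1\supset\mathcal P_2\supset\mathcal P_\infty$. The class $\mathcal P_1$ imposes only boundedness, tail and nondegeneracy conditions. In $\mathcal P_2$ the conditional mean of $y$ is correct, and in $\mathcal P_\infty$ its conditional distribution is correct. For logistic regression, $\mathcal P_2=\mathcal P_\infty$.

As in LLZ, we draw $m=m_N$ subsamples independently, each a uniformly distributed subset of $\{1,\dots,N\}$ of size $k=k_N$. For subsample $s$, let $b_s$ minimize $k^{-1}\sum_{i\in s}\mathcal L(\beta;z_i)$ over the parameter space, and let $H_s$ be the Hessian of this function at $b_s$. The list $Y$ of the $m$ pairs $(b_s,H_s)$ is retained, and the subsamples and their indices are discarded. An *aggregation rule* is any measurable, possibly randomized, function of $Y$. It may depend on $N,k,m$, the loss and the class.

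Write $\bar b=m^{-1}\sum_sb_s$ and $\bar H=m^{-1}\sum_sH_s$. Our first two rules are
$$\check\beta_1=\bar b,\qquad \check\beta_2=\frac12\Big(\bar b+\bar H^{-1}\frac1m\sum_sH_sb_s\Big).\tag{2.1}$$
Both terms in $\check\beta_2$ occur in LLZ: the first supplies their adaptive weights, and the second minimizes their subbagging loss. When the mean is correct, the first-order biases of these terms are opposite.

To go further, define the scaled cumulant tensors
$$\Gamma_{a,c}=k^{a+c-1}\operatorname{cum}(\underbrace{H_s,\dots,H_s}_{a},\underbrace{b_s,\dots,b_s}_{c}).$$
For $a\ge1$, assign to the entries of $\Gamma_{a,c}$ the *excess* $2a+c-2$. The entries of $\Gamma_{1,0}^{-1}$ have excess zero, and excess adds under multiplication.

**Proposition 1.** *For either loss, there are vector-valued polynomials $B_1,B_2,\dots$ in the entries of $\Gamma_{1,0}^{-1}$ and of $\Gamma_{a,c}$, $a\ge1$, depending only on $p$ and the loss, with the following properties. Every monomial of $B_l$ has excess at most $2l-1$. For each fixed $q\ge1$, uniformly over $\mathcal P_\infty$,*
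$$Eb_s=\beta_0+\sum_{l=1}^{q-1}k^{-l}B_l(\Gamma)+O(k^{-q}).$$

The proof gives a finite recursion for the $B_l$. Let $\hat\Gamma$ be the scaled cumulants of the empirical distribution of the $m$ retained pairs. For $q\ge3$, define
$$\check\beta_q=\bar b-\sum_{l=1}^{q-1}k^{-l}B_l(\hat\Gamma).\tag{2.2}$$
Following Zou (2006) and Wang and Leng (2007), we then select variables by
$$\hat\beta_q=\arg\min_\beta\Big\{(\beta-\check\beta_q)^\top\bar H(\beta-\check\beta_q)+\lambda\sum_{j=1}^p\frac{|\beta_j|}{|\check\beta_{q,j}|}\Big\}.\tag{2.3}$$
If $\bar H$ is singular, all these estimators are set equal to $\bar b$.

## 3 Theoretical Results

### 3.1 Asymptotic Theory for the Corrected Estimators

Let $\mathcal M=\{j:\beta_{0,j}\ne0\}$ and $\beta_{\min}=\min_{j\in\mathcal M}|\beta_{0,j}|$. The superscript $(\mathcal M)$ extracts the corresponding subvector or principal submatrix.

**Theorem 1.** *Fix an integer $q\ge1$. Let $P\in\mathcal P_q$ if $q\le2$, and $P\in\mathcal P_\infty$ if $q\ge3$. The law $P$ may vary with $N$. Assume $k\to\infty$, $k/N\to0$ and $km/N\to\alpha\in(0,\infty]$. Then*
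$$\check\beta_q-\beta_0=O_P(N^{-1/2}+k^{-q}).$$
*If also $k/N^{1/(2q)}\to\infty$, the following results hold.*

*(1) (Asymptotic Normality)*
$$\sqrt N\,\Omega^{-1/2}(\check\beta_q-\beta_0)\xrightarrow{d}\mathcal N\big(0,(1+1/\alpha)I_p\big).\tag{3.1}$$

*(2) (Selection Consistency) If $N\lambda\to\infty$ and $\beta_{\min}/\sqrt\lambda\to\infty$, then the support of $\hat\beta_q$ equals $\mathcal M$ with probability tending to one.*

*(3) (Oracle Property) If $P$ is fixed, $N\lambda\to\infty$ and $\sqrt N\lambda\to0$, then*
$$\sqrt N\big(\hat\beta_q^{(\mathcal M)}-\beta_0^{(\mathcal M)}\big)\xrightarrow{d}\mathcal N\Big(0,(1+1/\alpha)\,(V^{(\mathcal M)})^{-1}\Sigma^{(\mathcal M)}(V^{(\mathcal M)})^{-1}\Big).$$

For a correct likelihood and $k\ge N^\delta$, it suffices to choose $q>1/(2\delta)$. The choice $\lambda=(\log N)/N$ then selects all coefficients of larger order than $\sqrt{(\log N)/N}$.

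**Remark 1.** Apart from the factor $1+1/\alpha$, the covariance in (3) is that of the full sample estimator under the true submodel. LLZ state their limit with $\Omega^{(\mathcal M)}$. The two expressions agree when $V$ is block diagonal with respect to $\mathcal M$, but not in general.

### 3.2 Lower Bounds for All Aggregation Rules

Write $Q_P$ for the law of $Y$ when the data have law $P$, and TV for total variation distance. The constant $K$ is the one used to define the classes in Appendix A.

**Theorem 2.** *Let $q=1$ with either loss, or $q=2$ with the Poisson loss. Let $K$ be sufficiently large in terms of $p$. Assume $N^\delta\le k\le N^{1-\delta}$ for some $\delta>0$, and $km=O(N)$. There are $c_0>0$ and a fixed $P\in\mathcal P_q$ with the following property.*

*Let $0<\Delta_N\le c_0k^{-q}$, and if $p\ge2$ assume also that $m\Delta_N^2\to0$. Then, for large $N$, there are $P_N'\in\mathcal P_q$ such that*
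$$|\beta_{0,p}(P_N')-\beta_{0,p}(P)|\ge\Delta_N\qquad\text{and}\qquad \operatorname{TV}(Q_P,Q_{P_N'})\to0.$$
*If $p\ge2$, then $\beta_{0,p}(P)=0$, and the other coefficients equal one fixed nonzero constant under both laws. For the logistic loss, $P$ is correctly specified.*

Thus a correct logistic model can be indistinguishable, from the retained statistics, from a misspecified model with an additional relevant variable. The statistics are observed with infinite precision, and the subsamples overlap as in LLZ. Combining the two theorems gives the sharp thresholds.

**Corollary 1.** *In the setting of Theorem 2, assume $km/N\to\alpha\in(0,\infty)$.*

1. *A rule that is $\sqrt N$-consistent uniformly over $\mathcal P_q$ exists if and only if $\liminf k/N^{1/(2q)}>0$.*
2. *A rule satisfying (3.1) along every sequence in $\mathcal P_q$ exists if and only if $k/N^{1/(2q)}\to\infty$.*
3. *If $p=1$, or if $k/N^{1/(2q+1)}\to\infty$, the minimax rate in probability over $\mathcal P_q$ is $N^{-1/2}+k^{-q}$.*
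4. *If $p\ge2$ and $k\le N^{1/(2q)-\delta}$, no rule is selection consistent uniformly over the laws in $\mathcal P_q$ with $\beta_{\min}\ge N^{-1/2+\delta/4}$.*

The coefficients in part 4 are polynomially larger than those that can be selected from the full sample.

## 4 Conclusion

The smallest useful subsample size depends on model specification. Over the classes and ranges considered here, its exponent is $1/2$ under misspecification, $1/4$ for Poisson regression with a correct mean, and arbitrarily small for a correct logistic or Poisson likelihood. The midpoint rule (2.1) attains the exponent $1/4$ at almost no additional cost.

The results have limits. They are asymptotic with $p$ and $q$ fixed, and we have not studied the finite-sample behavior of (2.2) or a data-driven choice of $\lambda$. The lower bounds assume $km=O(N)$ and do not apply to methods that retain other statistics or revisit the data. Whether polylogarithmic subsample sizes suffice under a correct likelihood is not settled here.

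## Appendix A: Technical Conditions

Fix $K\ge1$. The parameter space is $\{\beta:\|\beta\|\le K+1\}$, and ties between minimizers are broken by least norm. The response lies in $\{0,1\}$ for the logistic loss and in $\{0,1,2,\dots\}$ for the Poisson loss.

**(A1)** $\|x\|\le K$ and $E\exp(y/K)\le2$. The equation $E\nabla\mathcal L(\beta_0;z)=0$ has a solution with $\|\beta_0\|\le K$, and $V,\Sigma\succeq K^{-1}I_p$.

**(A2)** $E(y\mid x)=\psi'(x^\top\beta_0)$.

**(A3)** Given $x$, the response is Bernoulli or Poisson, according to the loss, with mean $\psi'(x^\top\beta_0)$.

The class $\mathcal P_1$ is defined by (A1), $\mathcal P_2$ by (A1) and (A2), and $\mathcal P_\infty$ by (A1) and (A3). Condition (A1) implies Conditions (C1)–(C5) of LLZ.

## Appendix B: Useful Lemmas

Put $\eta=x^\top\beta_0$, $\mu=\psi'(\eta)$, $v=\psi''(\eta)$ and $e=y-\mu$. Let $F_j=\nabla^j\mathcal L(\beta_0;z)$, so that
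$$F_1=-ex,\qquad F_j=\psi^{(j)}(\eta)\,x^{\otimes j}\quad(j\ge2).$$
A joint moment or cumulant of $F_{j_1},\dots,F_{j_r}$, $r\ge1$, has *weight* $j_1+\dots+j_r$. Its *excess* is its weight minus two. The moments of weight one vanish, and those of weight two are $V$ and $\Sigma$. The entries of $V^{-1}$ have excess zero.

For one subsample, write $b=b_s$, $H=H_s$ and $u=b-\beta_0$. Let $\bar F_j$ be the subsample mean of $F_j$, and $D_j=\bar F_j-EF_j$. The letters $C$ and $c_1$ denote positive constants that may change between occurrences.

**Lemma 1.** *For fixed $a+c\ge1$ and $L$, uniformly over $\mathcal P_1$,*
$$\Gamma_{a,c}=\sum_{l=0}^Lk^{-l}\gamma^{(l)}_{a,c}+O(k^{-L-1}).\tag{B.1}$$
*Call $w=2a+c+2l$ the weight of $\gamma^{(l)}_{a,c}$. We have $\gamma^{(0)}_{0,1}=\beta_0$, $\gamma^{(0)}_{1,0}=V$ and $\gamma^{(0)}_{0,2}=\Omega$. For $w\ge3$, the coefficient is a universal polynomial in $V^{-1}$ and the cumulants of the $F_j$, and each of its monomials has excess $w-2$. Moreover, in every $L^r$ with $r<\infty$,*
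$$\sqrt k\,(u,H-V)=k^{-1/2}\sum_{i\in s}\varphi(z_i)+O(k^{-1/2}),\tag{B.2}$$
*where $\varphi=(-V^{-1}F_1,\ F_2-V-(EF_3)[V^{-1}F_1])$.*

*Proof.* Fix a large $J$. By Bernstein's inequality, $\max_{j\le J}\|D_j\|\le k^{-1/2}\log k$ except with probability smaller than every power of $1/k$. On this event, convexity and (A1) give $\|u\|\le Ck^{-1/2}\log k$. Taylor's formula gives
$$u=-V^{-1}\Big\{D_1+D_2u+\sum_{j=3}^J\frac{\bar F_j[u^{j-1}]}{(j-1)!}\Big\}+O(\|u\|^J),\qquad H=\sum_{j=2}^J\frac{\bar F_j[u^{j-2}]}{(j-2)!}+O(\|u\|^{J-1}).\tag{B.3}$$
By iteration, $u$ and $H$ equal polynomials in the $D_j$, with error $O\{(k^{-1/2}\log k)^{J-1}\}$. Both $u$ and $H$ are bounded, and $D_j=O(k^{-1/2})$ in every $L^r$. This proves (B.2). It also allows us to compute cumulants from these polynomials to any required accuracy.

Give $D_j$ and $EF_j$ degree $j-2$, and $V^{-1}$ degree zero. By (B.3), each monomial of $u$ has degree $-1$ and each monomial of $H$ has degree zero.

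Consider the joint cumulant of $a$ monomials of $H$ and $c$ monomials of $u$, containing $d$ factors $D_j$ in total. By the formula of Leonov and Shiryaev (1959), it is a sum over those partitions of the $d$ factors that connect all the monomials. Each partition contributes the product of the cumulants of its blocks. Singletons contribute zero, and a block of size $r\ge2$ contributes $k^{1-r}$ times a cumulant of the $F_j$.

A partition with $B$ blocks therefore has order $k^{-(d-B)}$. Connectivity gives $d-B=a+c-1+l$ for some $l\ge0$. The excess of the resulting term is $-c+2(d-B)=w-2$. ∎

For $w\ge3$, a monomial of $\gamma^{(l)}_{a,c}$ that contains a cumulant of weight $w$ can otherwise contain only $V^{\pm1}$ and $\Sigma$. Converting cumulants to moments, we obtain
$$\gamma^{(l)}_{a,c}=EG^{(l)}_{a,c}+\big(\text{a polynomial of excess}\le w-2\text{ in }V^{-1}\text{ and moments of weight}<w\big).\tag{B.4}$$
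The *leading function* $G^{(l)}_{a,c}$ is obtained by keeping the terms that contain a cumulant of weight $w$, and replacing that cumulant by the corresponding product of the $F_j$.

For scalar $t$, let $\ell(t)=\psi(\eta+t)-y(\eta+t)$, and define
$$g_{a,c}=\partial_t^c\big\{\exp(-t\ell')(\ell'')^a\big\}\big|_{t=0},$$
$$\tilde g_{a,c}=\tfrac12g_{a,c+2}+\partial_t^c\big\{(\ell''-\tfrac12\ell'^2)\exp(-t\ell')(\ell'')^a\big\}\big|_{t=0}.$$

**Lemma 2.** *If $\Sigma=V$ and $2a+c\ge3$, then $G^{(0)}_{a,c}=g_{a,c}\,x^{\otimes2a}\otimes(V^{-1}x)^{\otimes c}$. If $p=1$ and $\Sigma=V=1$, then $G^{(1)}_{a,c}=\tilde g_{a,c}\,x^{2a+c+2}$.*

*Proof.* Let $F$ list the distinct entries of the $F_j$, and let $\kappa_\nu$ be its cumulants, indexed by multi-indices. For polynomial $f$, the moment–cumulant formula gives the algebraic identity
$$\frac{\partial}{\partial\kappa_\nu}Ef(\bar F)=\frac{k^{1-|\nu|}}{\nu!}E\,\partial^\nu f(\bar F).$$
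The leading functions are found by differentiating at the point where all cumulants of weight at least three vanish. At this point, $\bar F_1\sim\mathcal N(0,V/k)$, $\bar F_2=V$, and $\bar F_j=0$ for $j\ge3$.

Apply the identity coefficientwise to the formal series $f=\exp\{k(\langle T,H\rangle+\tau^\top u)\}$. The series $k^{-1}\log Ef$ generates the scaled cumulants of $(H,u)$. Multiply its derivative in $\kappa_\nu$ by $F(z)^\nu$ and sum over $\nu$. By Taylor's formula, the generating series of the leading functions is the part of weight at least three in
$$Ef\big(\bar F+F(z)/k\big)\big/Ef(\bar F).$$

The shift adds $\mathcal L(\beta_0+u;z)/k$ to a quadratic loss. Hence $-\bar F_1=Vu+\nabla\mathcal L/k$ and $H=V+\nabla^2\mathcal L/k$, with derivatives evaluated at $\beta_0+u$. Changing variables from $\bar F_1$ to $u$, the ratio becomes
$$E_u\Big[\det\Big(I+\frac{V^{-1}\nabla^2\mathcal L}{k}\Big)\exp\Big\{\langle T,\nabla^2\mathcal L\rangle-u^\top\nabla\mathcal L-\frac{\nabla\mathcal L^\top V^{-1}\nabla\mathcal L}{2k}\Big\}\Big],$$
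where $u\sim\mathcal N(V^{-1}\tau,V^{-1}/k)$.

To justify this coefficientwise, replace $\mathcal L$ by a Taylor polynomial multiplied by a smooth cutoff and a small amplitude. The substitution is then a diffeomorphism. Compare derivatives in the amplitude at zero, and remove the cutoff by dominated convergence.

The coefficient of $k^0$ is $\exp\{\langle T,\nabla^2\mathcal L\rangle-u^\top\nabla\mathcal L\}$ at $u=V^{-1}\tau$, which proves the first claim. When $p=V=1$, the coefficient of $k^{-1}$ is obtained by applying $\frac12\partial_u^2+\mathcal L''-\frac12\mathcal L'^2$ to the same exponential. This proves the second claim. ∎

**Lemma 3.** *Uniformly over $\mathcal P_1$,*
$$Eb+\tfrac12(EH)^{-1}E\{(H-EH)(b-Eb)\}=\beta_0+R_1/k+R_2/k^2+O(k^{-3}),\tag{B.5}$$
*where $R_1=\frac12V^{-1}E(F_2V^{-1}F_1)$ vanishes on $\mathcal P_2$. For the Poisson loss with $p=1$ and $V=\Sigma=1$, the coefficient $R_2$ has weight five and leading function*
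$$x^5\{\mu/8+c_2\mu^2+e\,r(\mu)\},$$
*for a constant $c_2$ and a polynomial $r$.*

*Proof.* The expansion exists by Lemma 1. Its left side minus $\beta_0$ equals $(EH)^{-1}E\{\frac12(EH+H)u\}$. Comparing the two expansions in (B.3) gives the trapezoidal identity
$$\tfrac12(\bar F_2+H)u=-\bar F_1+\tfrac1{12}\bar F_4[u^3]+\tfrac1{24}\bar F_5[u^4]+O(\|u\|^5).$$
Consequently,
$$E\{\tfrac12(EH+H)u\}=\tfrac12(EH-V)Eu-\tfrac12E(D_2u)+\tfrac1{12}E\bar F_4[u^3]+\tfrac1{24}E\bar F_5[u^4]+O(k^{-5/2}).$$
Only the second term contributes at order $1/k$. This gives $R_1$, which vanishes when $E(e\mid x)=0$.

We now find the cumulants of weight five at order $k^{-2}$. Such a cumulant uses all the available excess, so it must contain every $F_j$ with $j\ge2$ in its monomial. The first term and the expansion of $(EH)^{-1}$ contribute none. The second term can contribute only $\operatorname{cum}(F_2,F_3)$ and $\operatorname{cum}(F_2,F_2,F_1)$, since a block of four factors costs $k^{-3}$. The third can contribute only $\operatorname{cum}(F_4,F_1)$. The fourth contributes $3EF_5/24$. Substituting the expressions for the $F_j$ proves the claim. ∎

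## Appendix C: Proofs of the Upper Bounds

### Proof of Proposition 1

The proof uses the fact that both families have quadratic variance functions (Morris, 1982). Let $\omega=1-2\mu$ for the logistic loss and $\omega=1$ for the Poisson loss. Differentiation in $\eta$ gives $v'=v\omega$, and $\omega'=-2v$ or $0$, respectively. Define
$$W_w=\operatorname{span}\{v^a\omega^{w-2a}:1\le a\le w/2\}.$$
Then $\dim W_w\le\lfloor w/2\rfloor$, $W_iW_j\subset W_{i+j}$, and $\psi^{(j)}\in W_j$ for $j\ge2$.

Under (A3), the conditional cumulants of $y$ are the $\psi^{(j)}$, so $E(e^j\mid x)\in W_j$ for $j\geq1$. Every moment of weight $w$ therefore has the form $E\{x^{\otimes w}f(\eta)\}$ for a known $f\in W_w$. For the same reason, $\bar g_{a,c}=E(g_{a,c}\mid x)$ belongs to $W_{2a+c}$.

As polynomials in $\mu$, we have $\psi^{(j)}=\mu+O(\mu^2)$ and $E(e^j\mid x)=O(\mu)$. In $g_{a,c}$, any term in which a derivative falls on $\exp(-t\ell')$ thus acquires an extra factor $\mu$ after conditional expectation. Hence
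$$\bar g_{a,c}=a^c\mu^a+O(\mu^{a+1})\qquad(a\ge1).$$
The $\lfloor w/2\rfloor$ functions $\bar g_{a,w-2a}$ have different orders of vanishing at $\mu=0$. They therefore form a basis of $W_w$.

We claim that every moment of weight $w\ge2$ is a universal polynomial of excess at most $w-2$ in $V^{-1}$ and the $\gamma^{(0)}_{a,c}$, $a\ge1$. For $w=2$, this follows from $\Sigma=V=\gamma^{(0)}_{1,0}$. For $w\ge3$, express the moment as a linear combination of the tensors $E\{x^{\otimes w}\bar g_{a,w-2a}\}$. By (B.4) and Lemma 2, each tensor is obtained from $\gamma^{(0)}_{a,w-2a}$ by subtracting a polynomial in moments of lower weight and multiplying by copies of $V$. The claim follows by induction.

Thus every $\gamma^{(l)}_{a,c}$ with $l\ge1$ is a polynomial in these same variables, of excess at most $2a+c-2+2l$. For $a\ge1$, rewrite (B.1) as
$$\gamma^{(0)}_{a,c}=\Gamma_{a,c}-\sum_{l=1}^{q-1}k^{-l}\gamma^{(l)}_{a,c}+O(k^{-q}).$$
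Substitute this repeatedly into $Eb=\beta_0+\sum_{l=1}^{q-1}k^{-l}\gamma^{(l)}_{0,1}+O(k^{-q})$, expanding $V^{-1}$ about $\Gamma_{1,0}^{-1}$. After finitely many substitutions, all terms of larger order than $k^{-q}$ are expressed through $\Gamma$. Each additional factor $k^{-1}$ raises the excess by at most two. The coefficient $B_l$ therefore has excess at most $2l-1$. ∎

### Proof of Theorem 1

For any symmetric statistic $f_s$ of a subsample, conditioning on the data and using the variance bound for U-statistics (Hoeffding, 1948) gives
$$\operatorname{Var}\Big(\frac1m\sum_sf_s\Big)\le\Big(\frac kN+\frac1m\Big)\operatorname{Var}f_s\le\frac{Ck}N\operatorname{Var}f_s.\tag{C.1}$$
By (B.2), the empirical moments and cumulants of $\sqrt k(u,H-V)$ therefore have errors $O_P(\sqrt{k/N})$. It follows that
$$\hat\Gamma_{a,c}-\Gamma_{a,c}=O_P\big(k^{(a+c-1)/2}N^{-1/2}\big).$$

For $a\ge1$, we have $a+c-1\le2a+c-2$. A variable of excess $d$ thus has error $O_P(k^{d/2}N^{-1/2})$, and its estimate is $O_P(k^{d/2})$. Replacing the factors of each monomial one at a time yields
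$$k^{-l}\{B_l(\hat\Gamma)-B_l(\Gamma)\}=O_P\big((kN)^{-1/2}\big).$$
The same bound holds for the correction in $\check\beta_2$. Indeed, $\check\beta_2$ is the empirical version of the left side of (B.5), whose correction is $k^{-1}$ times a polynomial of excess one.

Apply (C.1) also to the remainder in (B.2). Using Lemma 1 for $q=1$, Lemma 3 for $q=2$, and Proposition 1 for $q\ge3$, we obtain
$$\check\beta_q-\beta_0=-V^{-1}\sum_{i=1}^Nw_iF_1(z_i)+O_P\big(k^{-q}+(kN)^{-1/2}\big),$$
where $mk\,w_i$ is the number of subsamples containing $i$. The linear term is $O_P(N^{-1/2})$ by (C.1), which proves the rate.

*(1)* For fixed $P$, the limit of the linear term is due to Zou et al. (2021). The following argument also covers sequences. We have
$$(mk)^2\sum_iw_i^2=mk+\sum_{s\ne s'}|s\cap s'|.$$
The overlaps of distinct unordered pairs are pairwise independent, with mean $k^2/N$ and variance at most $k^2/N$. Hence $N\sum_iw_i^2\to1+1/\alpha$ in probability. Binomial moments give $N^2E\sum_iw_i^4=O(1/N)$. Lyapunov's theorem, conditionally on the subsample indices, proves (3.1).

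*(2)* Let $\beta^\circ$ vanish outside $\mathcal M$, and put
$$(\beta^\circ-\beta_0)^{(\mathcal M)}=(\bar H^{(\mathcal M)})^{-1}\Big[\{\bar H(\check\beta_q-\beta_0)\}^{(\mathcal M)}-\frac\lambda2\Big(\frac{\operatorname{sgn}\beta_{0,j}}{|\check\beta_{q,j}|}\Big)_{j\in\mathcal M}\Big].\tag{C.2}$$
This is $O_P(N^{-1/2}+\lambda/\beta_{\min})=o_P(\sqrt\lambda)$. With probability tending to one, $\beta^\circ$ therefore has the correct signs and satisfies the optimality equations on $\mathcal M$. For $j\notin\mathcal M$,
$$2|\check\beta_{q,j}|\,|\{\bar H(\beta^\circ-\check\beta_q)\}_j|=o_P(\lambda).$$
The remaining optimality conditions follow. By strict convexity, $\hat\beta_q=\beta^\circ$ with probability tending to one.

*(3)* The penalty term in (C.2) is now $o_P(N^{-1/2})$. The claim follows from (3.1) and $\bar H\to V$ in probability. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 A Family of Distributions

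We first take $p=1$. Let $\eta$ be uniform on $[1,2]$, put $\beta_*=\{E\eta^2v(\eta)\}^{1/2}$, and set $x=\eta/\beta_*$.

For the logistic loss, let $y$ given $x$ be Bernoulli with mean $\mu$. For the Poisson loss, retain the Poisson probabilities on $\{3,\dots,L_0\}$ and put no mass above $L_0$. Adjust the probabilities of $0,1,2$ so that the total mass is one and the mean and variance equal $\mu$. For large fixed $L_0$, the adjustment is uniformly small and all these probabilities are positive.

Call the resulting law $P_0$. It has bounded support, $\beta_0=\beta_*$ and $V=\Sigma=1$. We shall use the fact that $x$ and $\mu(\beta_*x)$ are algebraically independent as functions on an interval.

Let $\mathcal H$ be the space of bounded functions $h$ such that $E_0h=0$ and
$$E_0(hF_1)=0\quad\text{if }q=1,\qquad E_0(he\mid x)=0\quad\text{if }q=2.$$
For $h\in\mathcal H$ with $\|h\|_\infty\le1/2$, and $\sigma\in[1/2,2]$, let $P_{\sigma,h}$ be the law of $(y,x/\sigma)$ when $(y,x)\sim(1+h)P_0$. For large $K$, this law belongs to $\mathcal P_q$ and has $\beta_0=\sigma\beta_*$.

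Given $d_*\ge6$, consider the following functionals:

- (i) $\gamma^{(0)}_{a,c}$ for $1\le a+c\le d_*$, except $\gamma^{(0)}_{0,1}$;
- (ii) if $q=2$, also $EF_4$, $\gamma^{(1)}_{1,1}$ and $\gamma^{(1)}_{2,0}$;
- (iii) $R_q$.

**Lemma 4.** *Take $L_0\ge2d_*$ in the Poisson case. The differentials of these functionals with respect to $h\in\mathcal H$ at $(\sigma,h)=(1,0)$ are linearly independent.*

*Proof.* The differential of a functional of weight $w$ is $h\mapsto E_0(hf)$, where
$$f=x^wg(\mu,e)+\sum_{j<w}x^j\times(\text{a polynomial in }\mu,e).$$
The function $g$ is given by Lemmas 2 and 3, and equals $\mu$ for $EF_4$. In weight two, direct differentiation gives $g_{1,0}=v$ and $g_{0,2}=e^2-2v$.

Suppose a nontrivial combination vanishes on $\mathcal H$. Orthogonal projection shows that the corresponding $f$ lies in $\operatorname{span}(1,xe)$ if $q=1$, and is a constant plus $e$ times a function of $x$ if $q=2$. Consider the largest weight $w\ge2$ occurring in the combination.

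Let $q=1$, and put $y=1$. By algebraic independence, the combination of the functions $g$ of weight $w$ vanishes identically in $\mu$. However,
$$g_{a,c}\big|_{y=1}=(1+a)^c\mu^a+O(\mu^{a+1})\qquad(a\ge0),$$
so the functions in (i) of a given weight are independent. In weight three we must also include $R_1$. The three functions are $g_{0,3}=1+O(\mu)$, $g_{1,1}=(1-\mu)v+\omega v$ and $-(1-\mu)v/2$. They are independent because $\omega$ is not proportional to $1-\mu$.

Let $q=2$. The degree of $f$ in $e$ is at most $L_0$, and $y$ takes $L_0+1$ values. Algebraic independence now shows that the combination of the functions $g$ is $e$ times a polynomial in $\mu$. Work modulo such functions.

For $c\ge2$, the term of $g_{a,c}$ of highest degree in $e$ is $e^c\mu^a$. Also, $g_{a,0}=\mu^a$ and $g_{a,1}\equiv a\mu^a$. Each weight contains at most one function with $c\le1$, so the functions in (i) are independent. The definition of $\tilde g$ gives
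$$\tilde g_{1,1}\equiv e^2\mu+\mu/2-5\mu^2/2,\qquad \tilde g_{2,0}\equiv2\mu^2.$$
The weights affected by (ii) and (iii) are as follows.

| Weight | Functions of degree at least two in $e$ | Functions free of $e$ |
|---|---|---|
| 4 | $g_{0,4},\ g_{1,2}$ (degrees 4, 2) | $\mu^2,\ \ \mu$ |
| 5 | $g_{0,5},\ g_{1,3},\ \tilde g_{1,1}$ (degrees 5, 3, 2) | $2\mu^2,\ \ \mu/8+c_2\mu^2$ |
| 6 | $g_{0,6},\ g_{1,4},\ g_{2,2}$ (degrees 6, 4, 2) | $\mu^3,\ \ 2\mu^2$ |

The functions in each row are independent, which is a contradiction. ∎

### D.2 From Moments to Total Variation

The next lemma shows that matching finitely many moments of a single pair $(b_s,H_s)$ is enough, even though the subsamples overlap. We allow unequal sizes in order to treat $p\ge2$ later.

Assume the conditions of Theorem 2 on $k$ and $m$. Let the dataset have size $N'\in[c_1N,N]$, and let the subsamples be independent uniform subsets of prescribed sizes $n_s\in[c_1k,k]$. Under both $P_0$ and $P'=P_{\sigma,h}$, define
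$$U_s=\sqrt{n_s}\,(b_s-\beta_*,\ H_s-1).$$
Put $S=\operatorname{Var}\varphi$. Primes refer to $P'$, which may vary with $N$.

**Lemma 5.** *There is an integer $d_*\ge6$, depending only on $\delta$, such that the following holds for each fixed $P_0$ constructed above. Suppose that $\beta_0$, $V$ and $S$ differ between $P_0$ and $P'$ by $O(1/k)$, and that*
$$\sum_s\max_{|\nu|\le d_*}|E_0U_s^\nu-E'U_s^\nu|^2\to0.\tag{D.1}$$
*Then the total variation distance between the two laws of $Y$ tends to zero.*

*Proof.* Before rescaling by $\sigma$, both laws dominate $P_0/2$. Rescaling only multiplies $F_j$ by $\sigma^{-j}$. The estimates below are therefore uniform over the family.

*Step 1: A small added noise does not affect the law of $Y$.* We show that, for an independent standard normal vector $\zeta$,
$$\operatorname{TV}(Y,\ Y+N^{-2}\zeta)\to0.\tag{D.2}$$

Since $km=O(N)$, each index lies outside all subsamples with probability bounded away from zero. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $c_1N$ indices are unused with probability tending to one.

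On this event, for every $s$, at least $c_1N$ indices lie outside all the other subsamples. Each subsample is independent of the others. A hypergeometric tail bound and a union bound therefore show that, with probability tending to one, every subsample has at least $c_1k$ *private* observations, used by no other subsample.

On $y=1$, the functions $1,F_1,F_2$ of $x$ are linearly independent. Choose two short intervals around points at which the curve $x\mapsto(F_1,F_2)$ has independent tangent vectors. Write the data law as a mixture with two components of fixed positive weight, each having $y=1$ and a smooth compactly supported density on one of these intervals. With probability tending to one, every subsample has a private observation from each component.

Select two such observations in each subsample. Condition on the index sets, the mixture labels and all other observations. The pairs $(b_s,H_s)$ are then independent, and each is a smooth function of its two selected covariates $x_1,x_2$.

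With probability tending to one, $D_1,D_2,D_3$ are uniformly $o(1)$ for all subsamples and all values of these covariates. Implicit differentiation shows that the Jacobian of $n_s(b_s,H_s)$ is
$$\big(\partial_x\varphi(x_1),\ \partial_x\varphi(x_2)\big)+o(1),$$
and that its second derivatives are bounded. Since the intervals are short, this Jacobian stays close to a constant invertible matrix. Thus $n_s(b_s,H_s)$ has a uniformly Lipschitz conditional density with support of bounded diameter.

Translating $(b_s,H_s)$ by $t$ consequently changes its conditional law by at most $Ck\|t\|$ in total variation. Summing over subsamples bounds the left side of (D.2) by $o(1)+CkmN^{-2}$, which tends to zero.

*Step 2: Conditional Edgeworth expansions.* Generate subsample $s$ as follows. Permute the indices at random, form $n_s$ strata of size $M_s=\lfloor N'/n_s\rfloor$, discard the remainder, and choose one index uniformly from each stratum. By symmetry, this gives a uniform subset. Let $\mathcal F$ be generated by the data and all permutations. Given $\mathcal F$, all the choices are independent.

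Put $\epsilon_N=N^{-\delta/3}$. Call a density *regular* if it is within $O(N^{-2})$ in $L^1$ of $\phi(1+\pi)$. Here $\phi$ is a centered normal density with uniformly well-conditioned covariance, and $\pi$ is a polynomial with coefficients $O(\epsilon_N)$ and degree bounded in terms of $\delta$ alone.

Let $F=(F_1,\dots,F_J)$, with $J=J(\delta)$ large. On $y=1$, the functions $1,F_1,\dots,F_J$ are analytic and linearly independent. Hence $S_F=\operatorname{Var}F$ is nonsingular, and $\det\{\partial_xF(x_1),\dots,\partial_xF(x_J)\}$ is not identically zero. A sum of $J$ independent copies of $F$ thus has an absolutely continuous component. In particular, its characteristic function, and hence that of $F$, is bounded away from one in modulus outside any neighborhood of zero.

There are $O(N)$ strata, each of size at least $c_1N^\delta$. Hoeffding's inequality, with a union bound over the strata and a polynomial-size grid of frequencies, shows that with probability tending to one:

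- every stratum covariance of $F$ is within $\epsilon_N$ of $S_F$;
- every stratum characteristic function of $F$ is within $o(1)$ of the population one on $\|\xi\|\le N^5$;
- $\sqrt{n_s}\,\|E(\bar F\mid\mathcal F)-EF\|\le\epsilon_N$ for every $s$.

Work on this event, and put $Z=\sqrt{n_s}(\bar F-EF)+N^{-4}\zeta_s$, with fresh standard normal noise $\zeta_s$. For $\|\xi\|\le\log N$, expand the logarithms of the $n_s$ factors in the conditional characteristic function of $Z$, and exponentiate. This gives
$$\exp(-\xi^\top S_F\xi/2)\{1+\text{a polynomial with coefficients }O(\epsilon_N)\}+O(N^{-4}).$$
Each further order gains $\epsilon_N$ times a power of $\log N$, so the degree depends only on $\delta$.

The modulus of the characteristic function is at most $\exp(-c_1\|\xi\|^2)$ for $\log N\le\|\xi\|\le c_1\sqrt{n_s}$. From there up to $N^5$ it is at most $\exp(-c_1n_s)$, and beyond $N^5$ the added noise makes its integral negligible. Fourier inversion gives a uniform density error $O(N^{-3})$. By Hoeffding's inequality, the mass outside $\|Z\|\le\log N$ is smaller than every power of $1/N$. Hence $Z$ has a regular conditional density.

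*Step 3: Passing to the retained statistics.* We follow the change-of-variables argument of Bhattacharya and Ghosh (1978). By (B.3), for large $J$,
$$U_s=\Pi(Z)+O(N^{-3}),\tag{D.3}$$
except with conditional probability smaller than every power of $1/N$. Here $\Pi$ is an invertible linear function of $(Z_1,Z_2)$ plus a polynomial with coefficients $O(\epsilon_N)$. Under $P'$, that polynomial includes the $O(k^{-1/2})$ difference in centering.

The map $z\mapsto(\Pi(z),z_3,\dots,z_J)$ is a small perturbation of an invertible linear map on $\|z\|\le\log N$. Expand its inverse by iteration. Then expand the transformed density and the Jacobian, and integrate out the last $J-2$ coordinates. Again, each order gains $\epsilon_N$ times a power of $\log N$.

It follows that $\tilde U_s=\Pi(Z)$ has a regular conditional density whose normal factor has covariance $S$. Since $S'-S=O(1/k)$, expanding the ratio of the two normal densities allows us to use the same factor $\phi$ under both laws. Let $\pi_s,\pi_s'$ be the resulting polynomials, and let $d_*\geq6$ bound their degrees.

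By (D.3) and the tail bounds, for $|\nu|\le d_*$,
$$\int u^\nu\phi(1+\pi_s)\,du=E(U_s^\nu\mid\mathcal F)+O(N^{-1}).$$
On polynomials of degree at most $d_*$, the norms $(\int\pi^2\phi)^{1/2}$ and $\max_{|\nu|\le d_*}|\int u^\nu\pi\phi|$ are equivalent. Also, $|\pi_s|,|\pi_s'|\le1/2$ on $\|u\|\le\log N$. The squared Hellinger distance $\mathsf h_s^2$ between the two conditional laws of $\tilde U_s$ therefore satisfies
$$\mathsf h_s^2\le C\max_{|\nu|\le d_*}\big|E_0(U_s^\nu\mid\mathcal F)-E'(U_s^\nu\mid\mathcal F')\big|^2+O(N^{-2}).\tag{D.4}$$

*Step 4: Coupling the datasets.* Regard $U_s^\nu$ as a symmetric function of $n_s$ independent observations, and take its Hoeffding decomposition. By (B.2) and Taylor's formula, its first-order kernel is
$$n_s^{-1/2}\{d_\nu^\top\varphi(z)+o_{L^2}(1)\},\qquad d_\nu=\int\nabla(u^\nu)\,\phi(u)\,du.$$
Here we use that replacing $U_s$ by its linear approximation changes $U_s^\nu$ by $O_{L^2}(k^{-1/2})$, and hence changes this kernel by $O_{L^2}(1/k)$.

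Averaging over the choices within strata divides the variance of the component of order $j$ by $M_s^j$. Only $o(N')$ observations were discarded in forming the strata. Thus, uniformly in $s$,
$$E(U_s^\nu\mid\mathcal F)=EU_s^\nu+M_s^{-1/2}\{d_\nu^\top T+o_{L^2}(1)\},\qquad T=\frac1{\sqrt{N'}}\sum_{i=1}^{N'}\varphi(z_i).$$
Under both laws, $T$ converges to the same normal distribution, together with its second moments. We can therefore couple the datasets so that $E\|T-T'\|^2\to0$.

Since $\sum_s1/M_s=O(km/N)=O(1)$, equations (D.1) and (D.4) give $\sum_s\mathsf h_s^2\to0$ in probability. The $\tilde U_s$ are conditionally independent, so their two joint laws approach each other in total variation.

Finally, let $\tilde Y$ have entries $(\beta_*,1)+\tilde U_s/\sqrt{n_s}$. By (D.3), $\|\tilde Y-Y\|=o_P(N^{-2})$. The laws of $\tilde Y+N^{-2}\zeta$ and $Y+N^{-2}\zeta$ thus approach each other in total variation. Together with (D.2), this proves the lemma. ∎

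### D.3 Proof of Theorem 2

Take $d_*$ from Lemma 5, and then choose $L_0$ as in Lemma 4. Fix an integer $L\ge2+2/\delta$, and define
$$\Gamma_{a,c}[\rho]=\sum_{l=0}^L\rho^l\gamma^{(l)}_{a,c},\qquad \rho_0=p/k.$$
Here $p$ is the dimension in the theorem, while the construction is still one-dimensional.

*Matching the cumulants.* By Lemma 4, there is a finite-dimensional subspace $\mathcal H_0\subset\mathcal H$ on which the differentials of (i)–(iii) form a basis of the dual space. Map $(\sigma,h)\in\mathbb R\times\mathcal H_0$ to the list of all $\Gamma_{a,c}[\rho]$ with $1\le a+c\le d_*$, followed by the functionals in (ii) and (iii).

This map is smooth in $(\rho,\sigma,h)$. Its derivative in $(\sigma,h)$ at $(0,1,0)$ is invertible, because $\gamma^{(0)}_{0,1}=\sigma\beta_*$. By the implicit function theorem, for all small $\theta>0$ and large $k$ there is $P'=P_{\sigma,h}$ such that:

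- $|\sigma-1|+\|h\|_\infty=O(\theta)$;
- all these $\Gamma_{a,c}[\rho_0]$ and the functionals in (ii) agree under $P'$ and $P_0$;
- $R_q(P')-R_q(P_0)=\theta$.

Write $\mathsf d\gamma=\gamma(P')-\gamma(P_0)$. Smoothness and the matching give
$$\mathsf d\gamma^{(l)}_{a,c}=O(\theta),\qquad \mathsf d\gamma^{(0)}_{a,c}=O(\theta/k).\tag{D.5}$$
In particular, $\beta_0$, $V$ and $S$ change by $O(1/k)$.

*The coefficient moves.* By Lemma 3,
$$\Gamma_{0,1}[\rho]+\frac{\rho\,\Gamma_{1,1}[\rho]}{2\Gamma_{1,0}[\rho]}=\beta_0+\rho R_1+\rho^2R_2+\rho^3r(\rho,\sigma,h)$$
for a smooth function $r$. At $\rho_0$, the left side agrees under the two laws. When $q=2$, the coefficient $R_1$ vanishes under both. In either case,
$$\mathsf d\beta_0=-\theta\rho_0^q\{1+O(1/k)\}.$$
Choose $\theta=2\Delta_N/\rho_0^q$, which is admissible if $c_0$ is small. Then $|\mathsf d\beta_0|\ge\Delta_N$ for large $N$.

*Nearby subsample sizes.* When $q=2$, we also have
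$$\mathsf d\gamma^{(1)}_{a,c}=O(\theta/k)\qquad(a+c\le2).\tag{D.6}$$
For $(a,c)=(1,1)$ and $(2,0)$, the difference is zero by construction. The other three coefficients depend only on moments of weight at most four. On $\mathcal P_2$, the only such moments that need not vanish are
$$EF_1^2,\ EF_2,\ EF_1^3,\ EF_3,\ EF_1^4,\ EF_1^2F_2,\ EF_2^2,\ EF_4.$$
The eight functionals of weight at most four in (i) and (ii) are smooth functions of these eight moments. Their Jacobian is invertible by Lemma 4. These functionals change by $O(\theta/k)$, so the moments do too. This proves (D.6).

For a subsample of size $n\in[k/(2p),k]$, Lemma 1 shows that the difference between the two $(a,c)$ cumulants of $U_s$ is
$$n^{1-(a+c)/2}\sum_{l=1}^L(n^{-l}-\rho_0^l)\,\mathsf d\gamma^{(l)}_{a,c}+O(N^{-1}).$$
Now $|n^{-l}-\rho_0^l|\le C|n-k/p|k^{-l-1}$. By (D.5), and (D.6) when $q=2$, the first term is $O(\theta|n-k/p|k^{-q-1/2})$. Moments are polynomials in cumulants, and these cumulants are bounded. Hence
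$$\max_{|\nu|\le d_*}|E_0U_s^\nu-E'U_s^\nu|\le C\Delta_N\frac{|n-k/p|}{\sqrt k}+O(N^{-1}).\tag{D.7}$$
If $p=1$, then $n=k$, and Lemma 5 completes the proof.

*Higher dimensions.* Let $\mathbf e_j$ be the coordinate vectors. Put $\mathbf a_j=\mathbf e_j$ for $j<p$ and $\mathbf a_p=\mathbf e_1+\mathbf e_p$. Assign each observation independently and uniformly to one of $p$ groups. In group $j$, draw a scalar pair $(y,x)$ and use the covariate vector $x\mathbf a_j$.

Under $P$, every group uses $P_0$. Under $P_N'$, group $p$ uses $P'$ instead. Both laws belong to $\mathcal P_q$ for large $K$, and their coefficient vectors are
$$(\beta_*,\dots,\beta_*,0)\qquad\text{and}\qquad(\beta_*,\dots,\beta_*,\mathsf d\beta_0).$$

Let $n_{s,j}$ be the size of group $j$ within subsample $s$, and let $(b_{s,j},H_{s,j})$ be its scalar statistics. With probability tending to one, all the minimizers are interior. In that case,
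$$\mathbf a_j^\top b_s=b_{s,j},\qquad H_s=\sum_j(n_{s,j}/k)H_{s,j}\,\mathbf a_j\mathbf a_j^\top.$$
It therefore suffices to compare the laws of the group sizes and group statistics.

Condition on the group labels, all $n_{s,j}$, and the data and sampled indices in groups $j<p$. These variables have the same law under $P$ and $P_N'$. With probability tending to one, group $p$ is in the setting of Lemma 5, with $N'\ge N/(2p)$ and $n_s=n_{s,p}\ge k/(2p)$.

Each $n_{s,p}$ is binomial with mean $k/p$, so
$$E\sum_s\Delta_N^2\frac{(n_{s,p}-k/p)^2}{k}\le m\Delta_N^2\to0.$$
By (D.7), condition (D.1) holds in probability. Apply Lemma 5 conditionally and average over the conditioning variables. ∎

### D.4 Proof of Corollary 1

All sufficiency and upper-bound statements follow from Theorem 1. By Theorem 2, every test between $P$ and $P_N'$ has error probabilities summing to at least $1-o(1)$. Every estimator therefore has error at least $\Delta_N/2$ with probability at least $1/2-o(1)$ under one of the two laws.

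For part 1, pass to a subsequence on which $k=o(N^{1/(2q)})$. Take $\Delta_N=c_0\min(k^{-q},k^{1/4}N^{-1/2})$. Then $m\Delta_N^2\to0$ and $\sqrt N\Delta_N\to\infty$.

For part 2, pass to a subsequence on which $k=O(N^{1/(2q)})$, and take $\Delta_N=c_1N^{-1/2}$ with $c_1$ small. Suppose a rule $\hat\beta$ satisfies (3.1). The probability of $\{\hat\beta_p\le\beta_{0,p}(P)\}$ then tends to $1/2$ under $P$ and stays bounded away from $1/2$ under $P_N'$. This contradicts Theorem 2.

For part 3, take $\Delta_N=c_0k^{-q}$. The term $N^{-1/2}$ is the usual two-point bound in a correctly specified parametric submodel, and holds even when all the data are observed.

For part 4, take $\Delta_N=N^{-1/2+\delta/4}$. This satisfies the conditions of Theorem 2 for large $N$, and the two coefficient vectors have different supports. ∎

## References

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics*, 6, 434–451.

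Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, 30, 927–961.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293–325.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory of Probability and Its Applications*, 4, 319–329.

Li, X., Liang, X. and Zou, T. (2025). Subbagging variable selection for big data. arXiv preprint.

Lin, L. (2018). Bias caused by sampling error in meta-analysis with small sample sizes. *PLoS ONE*, 13, e0204056.

Liu, Q. and Ihler, A. (2014). Distributed estimation, information loss and exponential families. arXiv:1410.2653.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Annals of Statistics*, 10, 65–80.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: Theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research*, 22. arXiv:1905.04634.

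Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *International Conference on Machine Learning*. arXiv:1312.7853.

Tepavčević, P., Jakovetić, D. and Savić, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association*, 102, 1039–1048.

Wu, S., Zhu, X. and Wang, H. (2023). Subsampling and jackknifing: A practically convenient solution for large data analysis with limited computational resources. arXiv:2304.06231.

Yin, Z. (2022). Communication-efficient distributed Newton-like optimization with gradients and M-estimators. arXiv:2207.06253.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 3321–3363.

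Zhu, X., Li, F. and Wang, H. (2021). Least-square approximation for a distributed system. *Journal of Computational and Graphical Statistics*, 30, 1004–1018.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.

Zou, T., Li, X., Liang, X. and Wang, H. (2021). On the subbagging estimation for massive data. arXiv:2103.00631.
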